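\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,bm,xspace}
\usepackage[numbers]{natbib}

\newcommand{\lr}{\textsc{LendRecoup}\xspace}
\newcommand{\mech}{\textsc{Seesaw}\xspace}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Incentive Cost of Credit Fairness:\\ A Tight Worst-Case Factor of Two for Efficient Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much agents can gain by misreporting in a shared resource pool that repays its lenders. For capped linear utilities, Zahedi and Freeman showed that no anonymous mechanism is credit fair, Pareto efficient, and strategyproof, and asked whether anonymity is needed. We show that it is not: for every endowment vector, the other three properties are compatible if and only if there are at most two agents. We then measure the conflict by the \emph{incentive ratio}, the largest factor by which misreporting can raise an agent's utility. With $n\ge4$ agents and any endowments, every credit-fair and Pareto-efficient mechanism has incentive ratio at least $2n/(n+2)$. For each fixed $n\ge 4$, the optimal ratio in the worst case over endowments is exactly $2$, and the \lr mechanism of Zahedi and Freeman attains it. More precisely, if $n\ge4$ and the second-smallest endowment is a fraction $s$ of the pool, then the optimal ratio lies between $2-4s$ and $2-s$. A new anonymous mechanism guarantees the latter bound.
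\end{abstract}

\section{Introduction}\label{sec:introduction}

We consider agents who pool fixed endowments of a single resource, such as processor time, and draw on the pool as their demands change. A mechanism for this setting should leave no unit idle while someone wants it, which is \emph{Pareto efficiency (PE)}. It should also give no agent a reason to misstate a demand, which is \emph{strategyproofness (SP)}. Running max-min fairness separately in each round achieves both~\citep{freeman2018}, but an agent who has lent for many rounds then has no claim to repayment~\citep{karma}.

\citet{zf} formalize such claims as \emph{credit fairness}. Their main impossibility theorem says that no anonymous mechanism is credit fair, PE, and SP\@. The proof uses three agents with equal endowments, one of whom gains a factor of $9/8$ by misreporting. They also give a credit-fair and PE mechanism, \lr, under which a misreport cannot help in the round in which it is made. They leave open whether the impossibility survives without anonymity, and whether stronger incentive guarantees, such as approximate strategyproofness, can be achieved.

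We address both questions. Order the endowments as $e_1\le\dots\le e_n$, let $E$ be their sum, and let $\rho^*(\bm e)$ be the best incentive ratio achievable by credit-fair and PE mechanisms, anonymous or not. We show that $\rho^*(\bm e)>1$ for every endowment vector with $n\ge3$, whereas SP is achievable with two agents. For every endowment vector with $n\ge4$, we prove
\[
2-\frac{4e_2}{E}\;<\;\frac{2E}{E+e_1+e_2}\;\le\;\rho^*(\bm e)\;\le\;2-\frac{e_2}{E}.
\]
Thus, in any large pool, credit fairness and PE allow some agent to nearly double their utility on some demand sequence. The same happens with only four agents if two of them are small. Table~\ref{tab:results} collects the bounds.

The upper bound comes from a new mechanism, \mech. Its coefficient $1$ on $e_2/E$ cannot be replaced by a larger constant. We also show that \lr has incentive ratio at most $2$, which makes it optimal in the worst case over endowments for each $n\ge4$. We do not determine $\rho^*(\bm e)$ exactly for individual vectors with $n\ge3$, or its worst case for $n=3$.

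\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Agents} & \textbf{Endowments} & \textbf{Lower bound} & \textbf{Upper bound}\\
\midrule
$n=2$ & any & $1$ & $1$\\
$n=3$ & any & $1+e_1/(E+2e_1)$ & $2-e_2/E$\\
$n\ge4$ & any & $2E/(E+e_1+e_2)$ & $2-e_2/E$\\
$n\ge4$ & worst case & $2$ & $2$\\
$n\to\infty$ & equal & $2-2/n-O(1/n^2)$ & $2-1/n$\\
\bottomrule
\end{tabular}
\caption{\textbf{Bounds on the optimal incentive ratio} under credit fairness and PE\@. The proof in~\citep{zf} gives a lower bound of $9/8$ for anonymous mechanisms with three equal endowments.}
\label{tab:results}
\end{table}

\section{Related Work}\label{sec:related}

The closest work is that of \citet{zf}, whose model and fairness axiom we adopt. The model goes back to \citet{freeman2018}, who show that dynamic max-min fairness (DMMF) can be manipulated. In the examples of both papers, an agent yields resources to a second agent, recovers from a third, and then collects from the second. Our lower bounds follow this outline. The new task is to carry it out against an arbitrary mechanism while keeping the manipulator's truthful utility almost as small as the gain.

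\citet{fat} quantify the manipulability of DMMF\@. They show that over-reporting never helps, that the incentive ratio lies between $\sqrt2$ and $3/2$ for equal weights, and that it is at most $2$ for arbitrary weights. Karma~\citep{karma} is a related credit-based system. Neither DMMF nor Karma is credit fair~\citep{zf}. Our upper bounds borrow two ideas from \citet{fat}: treating over-reports and under-reports separately, and tracking the total excess allocation that a deviation creates. The comparison argument behind these bounds is an instance of the principle of \citet{ct} that order-preserving, sum-preserving maps are nonexpansive in $\ell_1$. The class of mechanisms to which we apply it is a dynamic analogue of the parametric rules of \citet{young}.

Finally, \citet{lps} study the offline problem, in which demands for all rounds are reported in advance. The term \emph{incentive ratio} is due to \citet{cdz}.

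\section{Preliminaries}\label{sec:preliminaries}

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. There are $n\ge2$ agents with endowments $0<e_1\le\dots\le e_n$. Let $e(P)=\sum_{j\in P}e_j$ and $E=e([n])$. In round $t=1,2,\dots$, agent $j$ has demand $d_{j,t}\ge0$ and reports $r_{j,t}\ge0$. A \emph{mechanism} maps the reports made so far to real allocations $a_{j,t}\ge0$ with $\sum_j a_{j,t}\le E$. The agent's utility in the round is $u_{j,t}=\min(a_{j,t},d_{j,t})$. Cumulative allocations and utilities through round $t$ are denoted $A_{j,t}$ and $U_{j,t}$. We drop the round index when it is clear.

\paragraph{Properties of Mechanisms.}
A mechanism is \emph{PE} if in every round either $a_j\ge r_j$ for all $j$, or $\sum_j\min(a_j,r_j)=E$. It is \emph{anonymous} if relabeling the agents, along with their endowments, relabels the allocations accordingly.

\begin{definition}
The \emph{incentive ratio} of a mechanism is the infimum of all $\gamma\ge1$ with the following property. For every agent $i$, horizon $T$, demands of $i$, and reports of the others, no report sequence gives $i$ more than $\gamma$ times the utility $U_{i,T}$ of truthful reporting. We write $\rho^*(\bm e)$ for the infimum of this ratio over all credit-fair and PE mechanisms for endowments $\bm e$.
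\end{definition}

A mechanism is \emph{SP} when its ratio is $1$. It is \emph{online strategyproof (OSP)}~\citep{aw} if an agent who has been truthful before round $t$ cannot raise $u_{i,t}$ by misreporting in round $t$.

\begin{definition}[\citep{zf}]
A mechanism is \emph{credit fair} if there are balances $c_{j,t}$, determined by the history before round $t$ and with $c_{j,1}=0$, that satisfy the following for every history, round, and agent $j$. Here $\Delta c_j=c_{j,t+1}-c_{j,t}$, $u'_j=\min(a_j,r_j)$, and $\kappa_j=(e_j+c_j)^+$.
\begin{enumerate}[label=(CF\arabic*),leftmargin=4em,itemsep=0pt]
\item $\min(0,e_j-u'_j)\le\Delta c_j\le\max(0,e_j-u'_j)$.
\item If $\sum_{k\ne j}u'_k>E-e_j$, then $\Delta c_j\ge\sum_{k\ne j}u'_k-(E-e_j)$.
\item $\sum_k\Delta c_k\le0$.
\item $a_j\ge\min(r_j,\,e_j+\min(0,c_j))$.
\item If $a_j>\kappa_j$, then $a_k\ge\min(r_k,\,e_k+c_k)$ for every agent $k$.
\end{enumerate}
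\end{definition}

\begin{lemma}[{\citep[Lemma 1]{zf}}]\label{lem:ledger}
Under a credit-fair and PE mechanism, any round with $\sum_j r_j\ge E$ has $\sum_j a_j=E$, and $a_j\le r_j$ and $\Delta c_j=e_j-a_j$ for all $j$.
\end{lemma}

\begin{proof}
The first two claims follow from PE\@. We get $\Delta c_j\ge e_j-a_j$ from (CF2) if $a_j<e_j$, and from (CF1) otherwise. The right-hand sides sum to zero, so (CF3) forces equality.
\end{proof}

Our proofs compare two runs that differ only in the reports of one agent $i$. We mark the second run with hats and call $\delta_{j,t}=\hat A_{j,t}-A_{j,t}$ the \emph{discrepancy} of agent $j$.

\section{Limits of Credit Fairness}\label{sec:lower}

Throughout this section, fix a credit-fair and PE mechanism and its credit system. By Lemma~\ref{lem:ledger}, reports that sum to exactly $E$ are granted exactly. In particular, in a \emph{solo round for $j$}, where $j$ demands $E$ and the others demand $0$, agent $j$ receives everything. The axioms also determine a second kind of round.

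\begin{lemma}\label{lem:forced}
Suppose that agent $k$ has $\kappa_k\ge E$ and reports $E$, each agent $p$ in a set $P\not\ni k$ reports $e_p$, and the others report $0$. Then each $p\in P$ receives $\min(e_p,\kappa_p)$, and $k$ receives the rest.
\end{lemma}

\begin{proof}
By (CF4) and Lemma~\ref{lem:ledger}, $\min(e_p,\kappa_p)\le a_p\le e_p$. If $a_p>\kappa_p$, then (CF5) gives $a_k\ge E$, which is infeasible because $a_p>0$.
\end{proof}

This is already enough to remove anonymity from the three-agent impossibility.

\begin{example}\label{ex:six}
Take three agents with unit endowments, and let agent 1 deviate by reporting $0$ in round 1. The demands, starting credits, and allocations of the two runs are as follows.
{\small
\[
\begin{array}{c|c|cc|cc}
t&\bm d_t&\bm c_t&\bm a_t&\hat{\bm c}_t&\hat{\bm a}_t\\\hline
1&(1,3,0)&(0,0,0)&(1,2,0)&(0,0,0)&(0,3,0)\\
2&(2,1,0)&(0,-1,1)&(2,1,0)&(1,-2,1)&(2,1,0)\\
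3&(1,0,3)&(-1,-1,2)&(0,0,3)&(0,-2,2)&(1,0,2)\\
4&(0,1,2)&(0,0,0)&(0,1,2)&(0,-1,1)&(0,1,2)\\
5&(0,1,2)&(1,0,-1)&(0,1,2)&(1,-1,0)&(0,1,2)\\
6&(3,1,0)&(2,0,-2)&(2,1,0)&(2,-1,-1)&(3,0,0)
\end{array}
\]}%
Round 1 is forced by (CF4) and PE, rounds 2, 4, and 5 by PE, and rounds 3 and 6 by Lemma~\ref{lem:forced}. The deviation raises agent 1's utility from $5$ to $6$.
\end{example}

\subsection{Moving Discrepancies}

A \emph{scenario for agent $i$} is a finite demand sequence together with reports of $i$ that never exceed $i$'s demands, such that the total report is at least $E$ in every round. All other agents are truthful. The first run is the truthful one and the hatted run uses $i$'s reports. By Lemma~\ref{lem:ledger}, after any round $t$,
\[
c_{j,t+1}=te_j-A_{j,t},\qquad \hat c_{j,t+1}=c_{j,t+1}-\delta_{j,t},\qquad \textstyle\sum_j\delta_{j,t}=0 .
\]
Agent $i$'s truthful utility is $U=A_i$, and the gain from deviating is $\delta_i$. When we describe a round, unspecified demands are $0$, and $i$ reports truthfully unless we say otherwise. In this section's proofs, constants in asymptotic notation depend only on $\bm e$.

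\begin{lemma}\label{lem:step}
Consider a scenario for $i$, a nonempty set $P\not\ni i$, and an agent $k\notin P$, possibly equal to $i$. Suppose that some agent $z$ lies outside $P\cup\{i,k\}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\delta_p\ge2E$ for all $p\in P$, the scenario can be extended so that each $\delta_p$ with $p \in P$ falls by $e_p$, $\delta_k$ rises by $e(P)$, and no other discrepancy changes. The utility $U$ is unchanged if $k\ne i$, and rises by $E-e(P)$ if $k=i$.
\item If $k\ne i$ and $\delta_p\le-2E$ for all $p\in P$, the same holds with the directions of the changes reversed.
\end{enumerate}
Applying the same step $q$ times in a row to a scenario of length $t$ takes $O(t+q)$ rounds.
\end{lemma}

\begin{proof}
For (a), let $m$ be a large integer and put $m_p=\lfloor(c_p+me_p)/E\rfloor$ for $p\in P$. Since $e(P)<E$, for large $m$ we have $m_p\ge0$, $\sum_{p\in P}m_p\le m$, and $\min(c_k,\hat c_k)+me_k\ge E$. Append $m$ solo rounds, $m_p$ of them for each $p\in P$ and the rest for $z$.

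Now $0\le c_p<E$, and hence $\hat c_p<-E$, for all $p\in P$. Agent $k$ has credit at least $E$ in both runs. Append the round of Lemma~\ref{lem:forced}. In the truthful run, each $p$ receives $e_p$ and $k$ receives $E-e(P)$. In the other run, $k$ receives $E$. This proves (a). For (b), exchange the roles of the runs.

In (a) it suffices to take $m=O(1+\sum_{p\in P}|c_p|+c_k^-+\hat c_k^-)$, and symmetrically in (b). This is $O(1+t)$ for the first step and $O(1)$ for each repetition.
\end{proof}

The next lemma converts another agent's positive discrepancy into a gain for $i$. Spreading the discrepancy over many agents first makes the conversion cheap in truthful utility.

\begin{lemma}\label{lem:collect}
Consider a scenario for $i$ of length $O(T)$ in which $\delta_j=X>0$ for some $j\ne i$, $\delta_i=-Y\le0$, and all other discrepancies are nonpositive. Let $z\ne i$, and assume that $n\ge4$, or that $n=3$ and $z\ne j$. Then the scenario has an extension of length $O(T)$ with gain at least $X-Y-O(1)$, in which $U$ has risen by at most
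\[
X\cdot\frac{e_i+e_z}{E-e_i-e_z}.
\]
\end{lemma}

\begin{proof}
Let $P=[n]\setminus\{i,z\}$. We first arrange, without changing $U$ or $\delta_i$, that
\begin{equation}\label{eq:spread}
\delta_p\ \ge\ Xe_p/e(P)-O(1)\qquad\text{for all }p\in P.
\end{equation}
If $n=3$, then $P=\{j\}$ and this already holds.

Let $n\ge4$. For distinct $p,k\ne i$ there is a fourth agent, so Lemma~\ref{lem:step} applies to $\{p\}$ and $k$. Given $0\le v\le|\delta_p|$, applying it $\lfloor(v-2E)^+/e_p\rfloor$ times moves a part of $\delta_p$ of size $v$ to agent $k$, up to an error of $3E$. We make at most $3n$ such moves, so the errors total $O(1)$ and the length remains $O(T)$.

If $z=j$, choose distinct $k,l\notin\{i,j\}$. Move the negative discrepancies of all agents other than $i$ to $k$, and then move $\delta_j$ to $l$. Agent $l$ now takes the role of $j$, so we may assume $z\ne j$. Move the negative discrepancies of the agents in $P$ to $z$. Then move $Xe_p/e(P)$ from $j$ to each other $p\in P$. This gives~\eqref{eq:spread}.

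By~\eqref{eq:spread}, we can apply Lemma~\ref{lem:step}(a) to the set $P$ with $k=i$ a total of $q$ times, for some $q$ with $X/e(P)-O(1)\le q\le X/e(P)$. Each application adds $e(P)$ to the gain and $e_i+e_z$ to $U$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every endowment vector,
\[
\rho^*(\bm e)\ \ge\ \frac{2E}{E+e_1+e_2}\ \ge\ \frac{2n}{n+2}\quad\text{if } n\ge4,
\qquad
\rho^*(\bm e)\ \ge\ 1+\frac{e_1}{E+2e_1}\quad\text{if } n=3.
\]
The bounds hold even if each agent $j$'s demands and reports are restricted to $\{0,e_j,E\}$. In both cases, every credit-fair and PE mechanism admits a gain that is linear in the number of rounds.
\end{theorem}

\begin{proof}
Let $F=E-e_1-e_2$ and let $T$ be large. We build a scenario in three phases.

\medskip\noindent\textbf{Phase 1: yielding.}
In rounds $1,\dots,T$, agents 1 and 2 each demand $E$. Let $i\in\{1,2\}$ maximize $A_{i,T}/e_i$ in the truthful run, and let $j$ be the other one. Define
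\[
L=\lfloor A_{i,T}/e_i\rfloor,\qquad R=\lfloor LF/E\rfloor-n .
\]
Since $A_{1,T}+A_{2,T}=TE$, we have $L+1>TE/(e_1+e_2)$. Hence $L$ and $R$ are $\Theta(T)$, and $L-R\ge L(e_1+e_2)/E+n>T$.

Let $\sigma\in\{0,\dots,T\}$ be the last index with $A_{i,\sigma}\le(L-R)e_i$. Then $\sigma<T$ and $A_{i,\sigma}>(L-R)e_i-E$. Agent $i$ deviates by reporting $0$ in rounds $\sigma+1,\dots,T$. After round $T$ we have $\delta_j=X$ and $\delta_i=-X$, where
\[
X=A_{i,T}-A_{i,\sigma}\in[Re_i,\ Re_i+2E].
\]

\medskip\noindent\textbf{Phase 2: recovering.}
Rounds $T+1,\dots,L-R$ are solo rounds for $j$. In each round $t=L-R+1,\dots,L$, agent $i$ demands $e_i$, and one agent $k\ge3$ with $\kappa_{k,t}\ge E$ in the truthful run demands $E$. Such an agent exists. Indeed, agents $3,\dots,n$ have so far received at most $(t-L+R)E$ in total, so
\[
\sum_{k\ge3}(e_k+c_{k,t})\ \ge\ tF-(t-L+R)E\ \ge\ LF-RE\ \ge\ nE .
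\]
In the truthful run, $A_{i,t-1}\ge Le_i\ge te_i$. Thus $\kappa_{i,t}=0$, and Lemma~\ref{lem:forced} gives everything to $k$. In the other run,
\[
\hat A_{i,t-1}\le(L-R)e_i+(t-1-L+R)e_i=(t-1)e_i .
\]
Thus $\hat c_{i,t}\ge0$, and (CF4) gives $e_i$ to agent $i$.

After round $L$, therefore, $\delta_j=X$, $\delta_i=Re_i-X\in[-2E,0]$, and the other discrepancies are nonpositive. The truthful utility is $A_{i,T}=XE/F+O(1)$.

\medskip\noindent\textbf{Phase 3: collecting.}
If $n\ge4$, apply Lemma~\ref{lem:collect} with $z=j$. The gain is at least $X-O(1)$, and the truthful utility is at most $X(E+e_1+e_2)/F+O(1)$. Letting $T\to\infty$ shows that the incentive ratio is at least
\[
1+\frac{F}{E+e_1+e_2}=\frac{2E}{E+e_1+e_2}.
\]
This is at least $2n/(n+2)$ because $e_1+e_2\le2E/n$.

If $n=3$, apply Lemma~\ref{lem:collect} with $z=3$. The gain is again at least $X-O(1)$. Since $e_3\ge E/3$, the truthful utility is at most
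\[
X\left(\frac{E}{e_3}+\frac{E-e_j}{e_j}\right)+O(1)\ \le\ X\,\frac{E+2e_1}{e_1}+O(1),
\]
which gives the stated bound. In both cases $X=\Theta(T)$, the scenario has $O(T)$ rounds, and only the permitted demands are used.
\end{proof}

A symmetry argument makes the recovery phase more efficient when most endowments are equal. We prove the following refinement in Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:refined}
Let $n\ge13$ and $\bm e=(\varepsilon,1,\dots,1)$ with $0<\varepsilon\le1$. Then
\[
\rho^*(\bm e)\ \ge\ 2-\frac{1+\varepsilon}{E}-\frac{24}{(n-1)(n-2)} .
\]
\end{proposition}

\section{Level Mechanisms and \mech}\label{sec:upper}

We first prove a bound of $2$ for a class of mechanisms that contains \lr. We then select a member of the class with a better guarantee.

\subsection{Level Mechanisms}

A \emph{level} is a pair $\ell=(\lambda,x)\in[0,\infty]\times[0,1]$ with $x=0$ unless $\lambda=\infty$. Any two levels are comparable coordinatewise. The parameter $\lambda$ governs rationing, and $x$ distributes units that nobody requests.

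\begin{definition}
For each agent $j$ and finite $\lambda$, let $h_j(\lambda,c)\ge0$ be nondecreasing in both arguments and $1$-Lipschitz in $c$. Put $h_j(\infty,c)=\infty$ and
\[
f_j(\ell,c,r)=\max\bigl\{xe_j,\ \min\{r,\,h_j(\lambda,c)\}\bigr\}.
\]
A \emph{level mechanism} starts with zero credits. In every round it allocates $a_j=f_j(\ell,c_j,r_j)$ at a level $\ell$ for which $\sum_ja_j=E$, and it adds $e_j-a_j$ to $c_j$.
\end{definition}

Each $f_j$ is nondecreasing in all arguments and $1$-Lipschitz in $c$. In particular, all levels with total $E$ give the same allocation. A level mechanism is PE, because every report is met if $\lambda=\infty$ and no report is exceeded otherwise.

\begin{example}\label{ex:lr}
\lr, which is credit fair and PE, is defined by three branches~\citep[Algorithm 1 and Theorem 5]{zf}. In each, a scalar $x$ or $y$ is chosen so that the allocations sum to $E$:
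\[
a_{j}=\begin{cases}
\max\{r_j,\,xe_j\}&\text{if }\sum_k r_k\le E,\\
\min\{r_j,\,\kappa_j,\,ye_j\}&\text{if }\sum_k r_k>E\text{ and }\sum_k\min(r_k,\kappa_k)\ge E,\\
\min\{r_j,\,\max\{\kappa_j,\,ye_j-A_{j,t-1}\}\}&\text{otherwise.}
\end{cases}
\]
Its credits are $c_{j,t}=(t-1)e_j-A_{j,t-1}$. It is the level mechanism with
\[
h_j(\lambda,c)=\min\Bigl\{\tfrac{\lambda}{1-\lambda}e_j,\ (e_j+c)^+\Bigr\}\ \text{ for }\lambda<1,
\qquad
h_j(\lambda,c)=(\lambda e_j+c)^+\ \text{ for }\lambda\ge1 .
\]
The three branches correspond to $\lambda=\infty$, $\lambda=y/(1+y)$, and $\lambda=\max(1,y-t+1)$.
\end{example}

Consider two runs of a level mechanism that differ only in agent $i$'s reports. As before, $\hat c_{j,t+1}=c_{j,t+1}-\delta_{j,t}$ and $\sum_j\delta_{j,t}=0$. Following \citet{fat}, we use the potential $\Phi_t$ below. We also track the part $N_t$ that consists of losses of the other agents:
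\[
\Phi_t=\sum_j\delta_{j,t}^+=\sum_j\delta_{j,t}^-,\qquad N_t=\sum_{j\ne i}\delta_{j,t}^- .
\]
Note that $\delta_{i,t}\le N_t$ and $\Phi_t=N_t+\delta_{i,t}^-$. We abbreviate $U_{i,t}$ to $U_t$.

\begin{lemma}\label{lem:compare}
If $\hat\ell\le\ell$ and $\hat r_j\le r_j$ in round $t$, then $\delta_{j,t}^+\le\delta_{j,t-1}^+$. If $\hat\ell\ge\ell$ and $\hat r_j\ge r_j$, then $\delta_{j,t}^-\le\delta_{j,t-1}^-$.
\end{lemma}

\begin{proof}
In the first case, $\hat a_j\le f_j(\ell,c_j-\delta_{j,t-1},r_j)\le a_j+\delta_{j,t-1}^-$. Hence $\delta_{j,t}\le\delta_{j,t-1}+\delta_{j,t-1}^-=\delta_{j,t-1}^+$. The second case is symmetric.
\end{proof}

\begin{lemma}\label{lem:over}
Replacing every report $\hat r_{i,t}$ by $r_{i,t}=\min(\hat r_{i,t},d_{i,t})$ does not lower agent $i$'s cumulative utility at any horizon $T$.
\end{lemma}

\begin{proof}
Let $w_t=(a_{i,t}-d_{i,t})^+$ and $\hat w_t=(\hat a_{i,t}-d_{i,t})^+$ be the amounts that $i$ receives but does not value. We claim that $\Phi_t-\Phi_{t-1}\le\hat w_t-w_t$. Note that $w_t>0$ implies $a_i=xe_i>0$, and hence $\lambda=\infty$.

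\smallskip\noindent\emph{Case 1: $\hat\ell\ge\ell$.}
By Lemma~\ref{lem:compare}, $\Phi$ does not increase. Also $\hat w_t\ge w_t$, since $w_t>0$ gives $a_i=xe_i\le\hat xe_i\le\hat a_i$.

\smallskip\noindent\emph{Case 2: $\hat\ell<\ell$ and $w_t>0$.}
For $j\ne i$ we have $a_j=\max(xe_j,r_j)\ge\hat a_j$. Thus $\hat a_i\ge a_i$, and $\Phi$ rises by at most $\hat a_i-a_i=\hat w_t-w_t$.

\smallskip\noindent\emph{Case 3: $\hat\ell<\ell$ and $w_t=0$.}
By Lemma~\ref{lem:compare}, $\delta_j^+$ does not increase for $j\ne i$. Moreover,
\[
\hat a_i-\hat w_t=\min(\hat a_i,d_i)\le f_i(\hat\ell,\hat c_i,r_i)\le a_i+\delta_{i,t-1}^- ,
\]
so $\delta_{i,t}^+\le\delta_{i,t-1}^++\hat w_t$.

\smallskip
Summing the claim gives $\hat U_T-U_T=\delta_{i,T}-\sum_{t\le T}(\hat w_t-w_t)\le\delta_{i,T}-\Phi_T\le0$.
\end{proof}

It therefore suffices to consider under-reports. For the rest of this section, the first run is truthful and $\hat r_{i,t}\le d_{i,t}$ for all $t$.

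\begin{lemma}\label{lem:under}
The following hold in every round $t$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Either $\hat a_i=a_i$, or both are at most $d_i$. Consequently, $\hat U_t-U_t=\delta_{i,t}$.
\item If $\hat\ell\le\ell$, then neither $\Phi$ nor $\delta_i^+$ increases. If $\hat\ell\ge\ell$, then $N$ does not increase.
\item $\Phi_t\le U_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
If one run gives $i$ more than $d_i$, then its level is $(\infty,x)$ with $xe_i>d_i$. At that level every $f_j$ has the same value in both runs, so the allocations coincide. This proves (a). Part (b) follows from Lemma~\ref{lem:compare}. By (b) and the identity $\Phi=N+\delta_i^-$, the potential rises by at most $(a_i-\hat a_i)^+$ in a round. By (a), this is at most $u_{i,t}$, which proves (c).
\end{proof}

\begin{theorem}\label{thm:level}
Every level mechanism, and in particular \lr, is OSP and has incentive ratio at most $2$. With two agents, it is SP\@.
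\end{theorem}

\begin{proof}
By Lemma~\ref{lem:under}, the gain is $\delta_{i,T}\le\Phi_T\le U_T$. If the runs agree before round $t$, then part (b) gives $\delta_{i,t}^+=0$ or $N_t=0$. Either way $\delta_{i,t}\le0$, which is OSP\@. If $n=2$, then $\delta_i^+=N$, so part (b) shows that $\delta_i^+$ stays at zero.
\end{proof}

\subsection{The \mech Mechanism}

Call agent 1 \emph{small} if $e_1<e_2$. If $e_1=e_2$, no agent is small. When the reports sum to less than $E$, \mech allocates as \lr does. Otherwise, it gives each agent $\min(r_j,e_j,\kappa_j)$ and then runs the following stages until the supply is used up.
\begin{enumerate}[itemsep=0pt]
\item Raise the small agent to $\min(r_1,\kappa_1)$.
\item Raise the other agents at a common rate, each up to $\min(r_j,\kappa_j)$.
\item Raise the other agents up to their reports, starting with those who have the least in this round.
\item Raise the small agent to $r_1$.
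\end{enumerate}
Thus the small agent is the first to be repaid and the last to borrow. Unlike \lr, the mechanism uses the past only through the caps $\kappa_j$.

Formally, let $\theta(v)=E\cdot\min(1,v^+)$ and
\[
\bigl(\lo_j(\lambda),\,\hi_j(\lambda)\bigr)=
\begin{cases}
\bigl(\theta(\lambda-3),\ e_j+\theta(\lambda)\bigr)&\text{if $j$ is small,}\\
\bigl(\theta(\lambda-2),\ e_j+\theta(\lambda-1)\bigr)&\text{otherwise.}
\end{cases}
\]
Note that $\lo_j\le\hi_j$. \mech is the level mechanism with
\[
h_j(\lambda,c)=\min\bigl\{\hi_j(\lambda),\ \max\{(e_j+c)^+,\ \lo_j(\lambda)\}\bigr\}.
\]
A suitable level exists by continuity. If $\sum_jr_j\ge E$, the total allocation is at most $E$ at $\lambda=0$ and at least $E$ at $\lambda=4$. Otherwise, it is below $E$ at $(\infty,0)$ and at least $E$ at $(\infty,1)$.

\begin{proposition}\label{prop:cf}
\mech is anonymous, PE, OSP, and credit fair.
\end{proposition}

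\begin{proof}
Anonymity is clear from the definition, and all level mechanisms are PE and OSP\@. We check credit fairness for the mechanism's own credits, for which $\Delta c_j=e_j-a_j$.

Condition (CF1) holds because either $u'_j=a_j$ or $u'_j<a_j=xe_j\le e_j$. Condition (CF2) follows from $\sum_{k\ne j}u'_k\le E-a_j$, and (CF3) holds with equality. Condition (CF4) follows from $h_j(\lambda,c_j)\ge\min(e_j,\kappa_j)$.

For (CF5), suppose that $a_j>\kappa_j$. If $\lambda=\infty$, every report is met. Otherwise $\lo_j(\lambda)>0$, so $\lambda>2$. Then every agent $k$ has $\hi_k(\lambda)>E\ge a_k$, and hence $a_k\ge\min(r_k,\kappa_k)$.
\end{proof}

To improve on the factor $2$, we show that the manipulator needs truthful utility twice: once to impose a loss on the others, and again to turn that loss into a gain.

\begin{theorem}\label{thm:seesaw}
For every endowment vector, \mech has incentive ratio at most $2-e_2/E$.
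\end{theorem}

\begin{proof}
Fix an under-reporting agent $i$ and a horizon $T$ with gain $G=\delta_{i,T}>0$. We use the following fact, valid for any agent in either run:
\begin{equation}\label{eq:solvent}
0<a_{j,t}\le\kappa_{j,t}\quad\Longrightarrow\quad c_{j,t+1}=\kappa_{j,t}-a_{j,t}\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 1: the last loss imposed on the others.}
Since $N_T\ge G>0$, there is a last round $\tau\le T$ in which $N$ increases. By Lemma~\ref{lem:under}(b), we have $\hat\ell<\ell$ in that round, and neither $\Phi$ nor $\delta_i^+$ increases. So $\delta_i^-$ strictly decreases. It follows that $\delta_{i,\tau-1}<0$, that $\hat a_{i,\tau}>a_{i,\tau}$, and that $y:=-\delta_{i,\tau}\ge0$. By Lemma~\ref{lem:under}(c),
\begin{equation}\label{eq:first}
G\le N_T\le N_\tau=\Phi_\tau-y\le U_\tau-y .
\end{equation}

In round $\tau$, Lemma~\ref{lem:under}(a) gives $a_i<\hat a_i\le d_i$. Hence $\hat\lambda\le\lambda<\infty$ and
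\[
\lo_i(\hat\lambda)\le h_i(\lambda,c_i)=a_i<\hat a_i\le\max\{\hat\kappa_i,\lo_i(\hat\lambda)\}.
\]
Thus $0<\hat a_i\le\hat\kappa_i$, and~\eqref{eq:solvent} gives $\hat c_{i,\tau+1}\ge0$. Let $D_t=c_{i,t}^-$ denote $i$'s debt in the truthful run. Since $c_{i,\tau+1}=\hat c_{i,\tau+1}-y$, we have $D_{\tau+1}\le y$.

\medskip\noindent\textbf{Step 2: a bound for every agent.}
Let $\beta=E/e_i$. We claim that in every round,
\begin{equation}\label{eq:round}
\hat a_{i,t}-a_{i,t}\ \le\ (\beta-1)u_{i,t}+\beta(D_t-D_{t+1}).
\end{equation}
If $\hat a_i\le a_i\le e_i$, the left side is nonpositive. The right side is nonnegative because the debt does not grow.

In the two remaining cases, we show that $u_i=a_i$ and $D_t-D_{t+1}\ge e_i-a_i$. If $a_i>e_i$, then $a_i\le d_i$ by the form of $f_i$, and the debt grows by at most $a_i-e_i$. If $a_i\le e_i$ and $\hat a_i>a_i$, then $a_i<d_i$, so (CF4) gives $0\le e_i-a_i\le D_t$. The debt then falls by exactly $e_i-a_i$. In both cases, the right side of~\eqref{eq:round} is at least $(\beta-1)a_i+\beta(e_i-a_i)=E-a_i$, which proves the claim.

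Summing~\eqref{eq:round} over $\tau<t\le T$ gives $G+y\le(\beta-1)(U_T-U_\tau)+\beta y$. Together with~\eqref{eq:first},
\[
G\le(\beta-1)(U_T-U_\tau+y)\le(\beta-1)(U_T-G).
\]
Hence $G\le(1-e_i/E)U_T$. This proves the theorem's bound unless $i$ is the small agent.

\medskip\noindent\textbf{Step 3: the small agent.}
Let $i=1$ be small, and consider a round $t$ with $\hat a_1>a_1$ and $\delta_{1,t}>0$. We show that $a_1\ge e_1+e_2$.

Since $a_1<d_1$, we have $\lambda<\infty$. Both runs allocate $E$, so some $j\ne1$ has $\hat a_j<a_j\le\min(r_j,E)$. This forces $\hat\lambda<3$. Therefore $\lo_1(\hat\lambda)=0$ and $0<\hat a_1\le\hat\kappa_1$. By~\eqref{eq:solvent},
\[
c_{1,t+1}=\hat c_{1,t+1}+\delta_{1,t}>0 .
\]
So $a_1<\kappa_1$ as well as $a_1<d_1$, which means that $a_1=\hi_1(\lambda)$. As $a_1\le E$, we get $\lambda<1$, and hence $a_j\le\min(e_j,\kappa_j)$ for all $j\ne1$. Credits sum to zero, so some $k\ne1$ has $c_{k,t+1}<0$. By~\eqref{eq:solvent}, $a_k=0$. It follows that $a_1\ge e_1+e_k\ge e_1+e_2$.

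Let $\beta'=E/(e_1+e_2)$, and let $\sigma$ be the last round in $\{\tau,\dots,T\}$ with $\delta_{1,\sigma}\le0$. In each round $\sigma<t\le T$, either $\hat a_1\le a_1$ or $u_1=a_1\ge e_1+e_2$. Either way, $\hat a_1-a_1\le(\beta'-1)u_1$. By~\eqref{eq:first}, $G\le U_\tau\le U_\sigma$, and so
\[
G\le(\beta'-1)(U_T-U_\sigma)\le(\beta'-1)(U_T-G).
\]
Hence $G\le\bigl(1-(e_1+e_2)/E\bigr)U_T$.
\end{proof}

Combining the lower and upper bounds gives the results stated in the introduction.

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every endowment vector, a credit-fair, PE, and SP mechanism exists if and only if $n\le2$.
\item If $n\ge4$, then $2-4e_2/E<\rho^*(\bm e)\le2-e_2/E$. In particular, $\sup_{\bm e}\rho^*(\bm e)=2$ for each fixed $n\ge4$.
\item For equal endowments, $2-2/n-O(1/n^2)\le\rho^*(\bm e)\le2-1/n$.
\item There is no constant $C>1$ such that $\rho^*(\bm e)\le2-Ce_2/E$ for all $\bm e$ with $n\ge4$.
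\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorems~\ref{thm:lower}--\ref{thm:seesaw} and Proposition~\ref{prop:cf}. For the supremum, let $e_1=e_2\to0$ with the other endowments fixed. Part (c) follows from (b) and Proposition~\ref{prop:refined} with $\varepsilon=1$. For (d), take $\varepsilon=1/n$ in Proposition~\ref{prop:refined}. Then $e_2/E\ge1/n$ and $\rho^*(\bm e)\ge2-e_2/E-O(1/n^2)$ as $n\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Credit fairness and Pareto efficiency rule out strategyproofness in every pool with at least three agents, with no symmetry assumption. With at least four agents, the best incentive ratio is $2-\Theta(e_2/E)$. \mech attains this order, and \lr is optimal in the worst case over endowments.

Several questions remain. For equal endowments, the gap $2-\rho^*$ lies between $1/n$ and $(2+o(1))/n$, and we do not know the right constant. For three agents, our construction has no spare agent with which to move discrepancies, and we do not know whether the worst-case ratio is below $2$. Finally, our manipulations rely on knowledge of future demands. It would be useful to know how much of the gain survives when demands are random.

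\appendix
\section{Omitted Material from Section~\ref{sec:lower}}\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:refined}}

Fix a credit-fair and PE mechanism and a large $T\ge n$. We build scenarios for many agents that all share the same hatted run. The mechanism must treat at least one of these agents well in that run.

\medskip\noindent\textbf{Phase 1: yielding.}
For each pair of agents in $\{2,\dots,n\}$, consider $T$ initial rounds in which just these two demand $E$. One of them receives at least $TE/2$, and we declare such an agent the winner of the pair. Let $g=\lfloor(n-1)/2\rfloor$. By averaging, some agent $j$ loses to every member of a set $S$ of $g$ agents. For $i\in S$, let $X_i$ be the amount that $i$ receives against $j$. Since $E>12$,
\[
6T\le TE/2\le X_i\le TE .
\]
The scenario for $i\in S$ begins with these $T$ rounds, in which $i$ deviates by reporting $0$. It continues with $2T$ solo rounds for $j$.

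\medskip\noindent\textbf{Phase 2: recovering.}
Let $b=E/(g-1)>2$ and $Q=\lfloor3T/(b-1)\rfloor\le3T$. Append $Q$ rounds in which every member of $S$ demands $b$, ending at round $t_0=3T+Q\le6T$.

In the truthful run for $i$, we have $\kappa_i=0$ throughout these rounds, because $X_i\ge t_0$. In the $q$th of them, every other $k\in S$ has
\[
e_k+c_k\ge3T+q-(q-1)b\ge b .
\]
The demands of these $g-1$ agents sum to $E$. By (CF5) and PE, they receive $b$ each and $i$ receives nothing.

The hatted run is the same for all $i\in S$, and it gives $QE$ units to $S$. Fix an agent $i\in S$ who receives at least $QE/g=Qb(1-1/g)$. This agent receives at most $Qb$, and $t_0-b\le Qb\le t_0$. Therefore
\[
0\le\hat c_{i,t_0+1}\le b+6T/g .
\]

In each round $t=t_0+1,\dots,\lfloor X_i\rfloor$, agent $i$ demands $1$, and an agent $k\notin\{i,j\}$ with $\kappa_{k,t}\ge E$ in the truthful run demands $E$. Such an agent exists because
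\[
\sum_{k\notin\{i,j\}}(e_k+c_{k,t})\ \ge\ t(E-2)-(t-3T)E\ =\ 3TE-2t\ \ge\ TE\ \ge\ nE .
\]
In the truthful run $\kappa_{i,t}=0$, so $i$ receives nothing by Lemma~\ref{lem:forced}. In the hatted run, $i$ receives $1$ by (CF4), and $i$'s credit is unchanged. At the end, $U=\delta_j=X_i$ and $\delta_i=-Y$ with $0\le Y\le6T/g+b+1$. All other discrepancies are nonpositive.

\medskip\noindent\textbf{Phase 3: collecting.}
Apply Lemma~\ref{lem:collect} with $z=1$. The truthful utility becomes at most $X_iE/(E-1-\varepsilon)$. Since $X_i\ge TE/2$, the gain is at least $X_i\bigl(1-12/(gE)\bigr)-O(1)$. Letting $T\to\infty$, the incentive ratio is at least
\[
1+\Bigl(1-\frac{1+\varepsilon}{E}\Bigr)\Bigl(1-\frac{12}{gE}\Bigr)\ \ge\ 2-\frac{1+\varepsilon}{E}-\frac{12}{gE}.
\]
The proposition follows from $g\ge(n-2)/2$ and $E\ge n-1$. \hfill\qedsymbol

\end{document}
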